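# Backpropagation without Truncation Error: Exact Gradients through Deep and Wide Discrete Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Straight-Through (ST) and ReinMax backpropagate through discrete variables at the price of a truncation error in every layer. REINFORCE has no such error, but its variance grows with the number of variables. We show that this trade-off essentially disappears for three families of networks with a discrete hidden state. Our estimator, DeltaProp, backpropagates finite differences along one sampled trajectory and is unbiased for every loss. For feed-forward softmax layers, every sample of the estimator obeys a norm bound that does not depend on the width $L$. For residual networks with integer increments and diffusive scaling, its total variance is $L^{o(1)}$, uniformly in the depth $T$. In that regime ST can miss the entire gradient, and REINFORCE can have variance of order $LT$. A similar bound holds for interacting jump processes. With linear logits and a linear readout, the backward pass costs a constant multiple of the forward pass.

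## 1 Introduction

Backpropagation through a continuous network is exact and cheap, and the size of its output is controlled by the operator norms of the layers. Standard estimators for discrete variables give up at least one of these properties.

Liu et al. (2023) located the error of the estimators that give up exactness. The true gradient is made of differences of the loss between outcomes. ST approximates these differences by Euler's method, and their ReinMax does so by Heun's method. Their analysis concerns one sampling operation. A deep network has many, and each approximation is applied to a signal that is already biased. We therefore ask: *can the truncation error be removed from every layer without letting the variance grow with width and depth?*

We answer this by changing the signal that is backpropagated. Heun's formula fails for derivatives, but nothing forces the backward pass to carry derivatives. Algorithm 2 produces a signal for which the formula is exact in expectation, so ReinMax applied to this signal is unbiased. In both algorithms, $a(x)$ denotes the logits of a layer with input $x$, $y$ is its sampled output, $g$ is the incoming signal, and $H$ is the ReinMax matrix in Equation 3.

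> **Algorithm 1: ReinMax, one backward step.**
> 1. $\pi\gets\mathrm{softmax}(a(x))$.
> 2. Return $(\partial a/\partial x)^\top H(\pi,y)\,g$.

> **Algorithm 2: DeltaProp, one backward step.**
> 1. Draw $U$ uniformly from $[0,1]$.
> 2. For each state $x^r$ obtained by resetting one unit of $x$:
>    - $\delta\gets a(x^r)-a(x)$ and $\pi^u\gets\mathrm{softmax}(a(x)+u\delta)$.
>    - $P_u\gets$ the probability of $y$ under $\pi^u$.
>    - $g'_r\gets\sum_{u\in\{U,1-U\}}\frac{P_u}{P_0+P_1}\langle\delta,H(\pi^u,y)\,g\rangle$.
> 3. Return $g'$.

The harder problem is stability. A recursion that loses a constant factor per layer is useless at large depth. In a residual network each layer perturbs the signal by order $T^{-1/2}$, so even adding up these perturbations gives a bound exponential in $\sqrt T$. We obtain the necessary cancellation from a damping term whose contribution to the gradient has mean zero.

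We make two contributions.

- We construct an unbiased version of ReinMax for feed-forward categorical networks, with a width-free bound that holds on every sample (Theorems 3.1 and 3.2).
- We prove that exact backpropagation can be stable at unbounded depth. The total variance is $L^{o(1)}$, uniformly in $T$, for integer residual networks (Theorem 4.2, our main result) and for interacting jump processes (Theorem 5.1).

## 2 Related Work and Preliminary

**Discrete Networks and Their Gradient.** A network is a Markov chain $X_0,\dots,X_T$ with $X_0$ fixed and $L$ units in each state. Given $X_t=x$, each unit independently makes one of $n$ choices. In Sections 3 and 4, unit $j$ uses the probabilities $\pi_j=\mathrm{softmax}(a_j)$, where $a=a_t(x;\theta)$ is differentiable in $\theta$. We want $\nabla=\partial_\theta E[f(X_T)]$. Neither $f$ nor $a_t$ needs to be defined between discrete states.

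Let $V_t(x)=E[f(X_T)\mid X_t=x]$, and let $Q_t$ be the transition kernel. The product rule gives

$$\nabla=\sum_{t<T}E\Big[\sum_y\partial_\theta Q_t(X_t,y)\,V_{t+1}(y)\Big].\tag{1}$$

Each model below has a list of neighbors $x^r$ of a state $x$, obtained by changing one unit. Put $\delta^r=a_t(x^r)-a_t(x)$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and define

$$\alpha_t=\sup_x\|(\delta^r)_r\|,\qquad s_t=\sup_x\|\partial_\theta a_t(x)\|,\qquad G=\sup_x\|(f(x^r)-f(x))_r\|.\tag{2}$$

Here $(\delta^r)_r$ is the matrix with rows $\delta^r$, a finite-difference Jacobian. For fixed $r$, we write $\pi^u=\mathrm{softmax}(a_t(x)+u\delta^r)$, taken unit by unit, and $P_u$ for the corresponding product law.

**Biased Backpropagation.** ST (Bengio et al., 2013) replaces the Jacobian of a sample by that of its mean. Let $I_1,\dots,I_n$ be the one-hot vectors. Expanding Equation 7 of Liu et al. (2023) shows that ReinMax instead uses the block-diagonal matrix $H(\pi,y)$ with blocks

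$$H(\pi_j,y_j)=\tfrac12\sum_k\pi_{jk}(I_k-y_j)(I_k-y_j)^\top.\tag{3}$$

Later work improves the variance or the order of such rules (Wang and Bui, 2026; Hooper and Shekhovtsov, 2026; He and Wu, 2026), which remain biased for general losses. Mottes et al. (2026) and Vilar and Saiz (2026) apply biased rules to long stochastic simulations. In that setting, Burger et al. (2026) find that the variance of low-temperature Gumbel ST can grow exponentially with the number of steps.

**Finite Differences and Unbiased Estimation.** REINFORCE (Williams, 1992) is unbiased. So is summing over the outcomes of each variable (Tokui and Sato, 2017), but this requires resimulating the later layers once per variable. The GO gradient (Cong et al., 2019) uses finite differences at discrete leaves of an otherwise continuous graph. Shekhovtsov et al. (2020) backpropagate single-flip differences through binary networks, with a linearization that leaves a bias.

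The closest predecessor of Section 3 is Chung (2023). He obtains an unbiased backward rule for Bernoulli-logistic networks from a random interpolation point and importance sampling. We use both ideas. Our width-free bound comes from combining them with the balance weights of Veach and Guibas (1995).

For long chains, Munos (2006) gives a pathwise estimator that is consistent when the chain approaches an ODE. In continuous time, differentiating event times is unbiased under structural conditions (Glasserman, 1992; Wolf and Anderson, 2015). Our recursions commute a difference operator with a Markov kernel, as Chafaï and Joulin (2013) do for birth–death processes. We know of no earlier unbiased estimator with the guarantees of Sections 4 and 5.

## 3 Discrete Backpropagation: a Finite-Difference Perspective

In this section $X_t\in\{I_1,\dots,I_n\}^L$ records the choices of one layer. The neighbor $x^{ik}$ is $x$ with unit $i$ set to $I_k$.

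### 3.1 Making Heun's Method Exact

**Definition 3.1.** A field $\bar g(x)\in\mathbb R^{L\times n}$ is *Heun-exact* for $V$ if, whenever $x$ and $x'$ differ in one unit,

$$V(x')-V(x)=\tfrac12\langle\bar g(x)+\bar g(x'),\,x'-x\rangle.$$

This condition constrains only a sum over two endpoints. We use the remaining freedom to give more weight to the endpoint under which the observed next layer is more likely.

Sample one trajectory, together with independent uniform variables $U_t\in[0,1]$. Set $g^T_r=f(X_T^r)-f(X_T)$. With $x=X_t$ and $y=X_{t+1}$, run backward through

$$g^t_r=\sum_{u\in\{U_t,1-U_t\}}\frac{P_u(y)}{P_0(y)+P_1(y)}\,\big\langle\delta^r,H(\pi^u,y)\,g^{t+1}\big\rangle.\tag{4}$$

The estimate is ReinMax applied to these signals:

$$\widehat\nabla=\sum_{t<T}(\partial_\theta a_t(X_t))^\top H(\pi_t(X_t),X_{t+1})\,g^{t+1}.$$

**Theorem 3.1.** *For $t\ge1$, the field $E[g^t\mid X_t=x]$ is Heun-exact for $V_t$. Moreover, $E[\widehat\nabla]=\nabla$.*

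Appendix B contains the proof.

### 3.2 A Bound That Holds on Every Sample

A likelihood ratio over $L$ units can be huge even when $\alpha_t$ is bounded. The weights in Equation 4 cannot be, because $P_u$ is close to a geometric mean of $P_0$ and $P_1$.

**Theorem 3.2.** *Let $\rho(\alpha)=e^{\alpha^2/16}\big(\alpha+\tfrac{\sqrt n}{2}\alpha^2\big)$. On every sample,*

$$\|g^t\|\le\rho(\alpha_t)\|g^{t+1}\|,\qquad\|\widehat\nabla\|\le G\sum_{t<T}s_t\prod_{t<t'<T}\rho(\alpha_{t'}).$$

We prove this in Appendix C. It is the familiar bound for continuous backpropagation, with $\rho(\alpha_t)$ in place of the Lipschitz constant of layer $t$.

**Cost of DeltaProp.** Suppose $a_t(x)=W_tx+c_t$. Then $\delta^r$ is a difference of two columns of $W_t$, and Equation 4 visits each of its blocks a bounded number of times. For fixed $n$, a backward step therefore costs a constant multiple of a dense forward step. The same holds for $g^T$ when $f$ is a squared or cross-entropy loss of a linear readout. For arbitrary $a_t$ or $f$, that one map is evaluated at $O(L)$ neighbors. Later layers are never resimulated.

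## 4 DeltaProp and Residual Connections

Let $Z\subset\mathbb Z^d$ be any set of $n$ steps with $0\in Z$. The state now lies in $(\mathbb Z^d)^L$. Unit $j$ chooses a step $D_{t,j}\in Z$, and

$$X_{t+1}=X_t+D_t.$$

We assume that $a_t$ and $f$ are defined on the whole lattice and that all choice probabilities are at least $\varepsilon>0$. The model covers residual networks with binary, ternary or categorical integer increments. For $L=1$ it covers every lattice Markov chain with a fixed finite step set and probabilities bounded below. Here $0\in Z$ can be arranged by a moving frame.

### 4.1 An Exact Recursion with Damping

Choose a finite set of *probes* $\mathcal V$ with $Z\subseteq\mathcal V\subset\mathbb Z^d$. The neighbor $x^{iv}$ adds $v\in\mathcal V$ to unit $i$. For $q\in\mathbb R^{\mathcal V}$, define

$$(\Gamma q)_{v,z}=q_{v+z}-q_z-q_v\qquad(v\in\mathcal V,\ z\in Z,\ v+z\in\mathcal V).$$

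We require $\ker\Gamma$ to consist exactly of the linear functions $q_v=\langle\lambda,v\rangle$.

**Remark 4.1.** Such a set $\mathcal V$ exists for every $Z$ (Appendix D). For $\{0,1\}$, $\{-1,0,1\}$ and $\{0,e_1,\dots,e_d\}$, one can take $\mathcal V=Z$.

Differences of a function add to zero around a triangle. One step of the chain gives an unbiased estimate of this sum. Dropping the index $t$ from $D_t$, define

$$(\Gamma_jq)_{v,z}=\frac{\mathbf 1[D_j=0]}{\pi_{j0}}(q_{v+z}-q_z)-\frac{\mathbf 1[D_j=z]}{\pi_{jz}}\,q_v,\qquad K_j=\Gamma^+\Gamma_j,$$

where $\Gamma^+$ is the pseudo-inverse. Start again from $g^T_r=f(X_T^r)-f(X_T)$. With $u=U_t$ and a damping rate $\gamma$, set

$$g^t_{iv}=\frac{P_1(D)}{P_0(D)}\,g^{t+1}_{iv}+\frac{P_u(D)}{P_0(D)}\sum_{j:D_j=0}\ \sum_{z\in Z}\frac{\partial_u\pi^u_{jz}}{\pi^u_{j0}}\,g^{t+1}_{jz}-\gamma\,(K_i\,g_i^{t+1})_v.\tag{5}$$

The first term carries the difference along the residual connection. The second accounts for the changed choice probabilities. The third has mean zero, and its purpose is to keep the differences in different directions close to those of a linear function. It resembles constraint stabilization in numerical ODEs (Baumgarte, 1972).

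The estimate is

$$\widehat\nabla=\sum_{t<T}\ \sum_{j:D_{t,j}=0}\ \sum_{z\in Z}\frac{\partial_\theta\pi_{t,jz}(X_t)}{\pi_{t,j0}(X_t)}\,g^{t+1}_{jz}.\tag{6}$$

Its cost is as in Section 3, with a constant depending on $Z$ and $\mathcal V$.

**Theorem 4.1.** *For every $\gamma$, we have $E[g^t_r\mid X_t=x]=V_t(x^r)-V_t(x)$ and $E[\widehat\nabla]=\nabla$.*

The proof is in Appendix D.

### 4.2 Variance Uniform in the Depth

Let $b_t(x)=E[D_t\mid X_t=x]$ be the drift, and put

$$\beta_t=\sup_x\|(b_t(x^r)-b_t(x))_r\|,\qquad\mu_t=\sup_x\|\partial_\theta b_t(x)\|.$$

**Theorem 4.2.** *There are constants $c,C>0$, depending only on $Z,\mathcal V,\varepsilon$, with the following property. If all $\alpha_t\le1$, $p\ge2$ and $\gamma=c/p$, then*

$$\big(E\|\widehat\nabla\|^p\big)^{1/p}\le C\,G\,L^{1/p}\Big(\sum_t\mu_t+\Big(p\sum_ts_t^2\Big)^{1/2}\Big)\exp\Big(C\sum_t(\beta_t+p^2\alpha_t^2)\Big).$$

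Appendix E gives the proof. Only changes of the drift accumulate linearly over layers. All other changes accumulate in squares, as they do for the pathwise derivative of a stochastic differential equation. The norm on the left is over all parameters, whose number does not enter.

Taking $p=2+(\log L)^{1/3}$ gives the following.

**Corollary 4.3 (diffusive scaling).** *Suppose that $T\ge A^2$ and*

$$\alpha_t,\ \mu_t,\ G\le A/\sqrt T,\qquad\beta_t\le A/T,\qquad s_t\le A.$$

*Then $\widehat\nabla$ is unbiased and*

$$E\|\widehat\nabla\|^2\le C\exp\big(C(\log L)^{2/3}\big)=L^{o(1)},$$

*where $C$ depends only on $A,Z,\mathcal V,\varepsilon$.*

These conditions describe a network that reads its state at the natural scale $x/\sqrt T$. One example has steps $(-1,0,1)$ and logits $(w_j,0,w_j)$, where $w=\tanh(Wx/\sqrt T+\theta)$ and $\|W\|\le1$. Here $\beta_t=\mu_t=0$, and Lemma A.1 gives $\alpha_t=O(T^{-1/2})$.

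## 5 DeltaProp for Interacting Jump Processes

Large depth also arises when categorical units change rarely, as in spin dynamics and discrete diffusion samplers. We return to one-hot states and the neighbors $x^{ik}$. In each of $T$ steps, unit $j$ moves to a different class $l$ with probability $\lambda_{t,jl}(x;\theta)/T$ and otherwise stays.

We assume the following for all $t$ and $x$.

- The rates satisfy $\sum_l\lambda_{jl}\le A\le T/2$ and $\|\partial_\theta\lambda\|\le s$.
- For $j\ne i$, the rates $\lambda_{jl}(x)$ and $\lambda_{jl}(x^{ik})$ are both positive or both zero.
- Put $\ell^{ik}_{jl}=\log(\lambda_{jl}(x^{ik})/\lambda_{jl}(x))$, with value zero if $j=i$ or the rates vanish. This matrix satisfies $\|\ell\|\le A$.

A unit's rates may otherwise depend arbitrarily on its own class.

Fix $(i,k)$, and write $x=X_t$ and $y=X_{t+1}$. Let $\pi_j(x)$ be the law of the next class of unit $j$, and put

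$$\Delta_j=\pi_j(x^{ik})-\pi_j(x),\qquad\xi_j(u)=1+u\frac{\langle\Delta_j,y_j\rangle}{\langle\pi_j(x),y_j\rangle},\qquad R(u)=\prod_{j\ne i}\xi_j(u).$$

With the same $g^T$ as in Section 3, define

$$g^t_{ik}=R(1)\langle\Delta_i,g_i^{t+1}\rangle+R(U_t)\sum_{j\ne i}\frac{\langle\Delta_j,g_j^{t+1}\rangle}{\xi_j(U_t)},\qquad\widehat\nabla=\sum_{t<T}(\partial_\theta\pi_t(X_t))^\top g^{t+1}.\tag{7}$$

**Theorem 5.1.** *The estimator in Equation 7 is unbiased. There is $C=C(A,n)$ such that, for all $p\ge2$,*

$$\big(E\|\widehat\nabla\|^p\big)^{1/p}\le G\,s\,L^{1/p}\exp(C^p).$$

*In particular, $E\|\widehat\nabla\|^2\le G^2s^2L^{O(1/\log\log L)}$ as $L\to\infty$, uniformly in $T$.*

See Appendix F for the proof.

## 6 Comparisons and Discussions

Two examples show that the standard estimators do not have these guarantees. In both, REINFORCE may use any baseline independent of the trajectory, including a leave-one-out baseline.

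**Proposition 6.1.**

*(a) Take $L$ independent pairs of binary units, with $x_j\sim\mathrm{Bernoulli}(\sigma(\theta_j))$ and $y_j\sim\mathrm{Bernoulli}(\sigma(8x_j-4))$, where $\sigma$ is the logistic function. Let $f=L^{-1/2}\sum_jy_j$. At $\theta=0$:*

- *The means of ST and ReinMax equal $\kappa\nabla$ with $\kappa<0.15$.*
- *REINFORCE has second moment at least $L/16$.*
- *DeltaProp is bounded by an absolute constant.*

*(b) Take $L$ walks from $0$, with steps $(-1,0,1)$ and logits $(\theta_j,0,\theta_j)$. Let $f=L^{-1/2}\sum_j\cos(X_{T,j}/\sqrt T)$. At $\theta=0$, we have $\|\nabla\|\to e^{-1/3}/9$ as $T\to\infty$, and:*

- *ST is identically zero.*
- *REINFORCE has second moment $\Omega(LT)$.*
- *Corollary 4.3 applies to DeltaProp.*

The calculations are in Appendix G. Part (b) also shows that Corollary 4.3 is optimal up to the factor $L^{o(1)}$, since every unbiased estimator has second moment at least $\|\nabla\|^2$.

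**Scope.** The constant computational overhead requires layers whose single-unit changes are cheap to evaluate. A deep continuous decoder, such as the one in the autoencoders of Liu et al. (2023), would need $O(L)$ evaluations. Theorem 4.2 does not cover real-valued increments or choice probabilities that vanish. The constants in Sections 4 and 5 are not optimized, and we report no experiments.

## 7 Conclusion and Future Work

Truncation error is avoidable in the three families studied here. One discrete trajectory and one backward sweep give an unbiased gradient estimate whose size is governed by operator norms. Under the usual large-depth scalings, its variance is subpolynomial in the width and uniform in the depth.

Two questions remain open. One is whether the factor $L^{o(1)}$ can be removed from Sections 4 and 5. The other is whether Theorem 4.2 extends to chains with boundaries, such as queues in heavy traffic.

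## A Matrix Inequalities

**Lemma A.1.** *Let a matrix of norm at most $\alpha$ have rows $\delta^r$, split into blocks $\delta^r_j\in\mathbb R^n$. Suppose a matrix $B$ has row blocks $B^r_j$ satisfying*

$$\|B^r_j-H_j\delta^r_j\|\le\kappa_1\|\delta^r_j\|^2,\qquad\|H_j\|\le\kappa_0,$$

*where the matrices $H_j$ do not depend on $r$. Then $\|B\|\le\kappa_0\alpha+\kappa_1\sqrt n\,\alpha^2$.*

*Proof.* The matrix with row blocks $H_j\delta_j^r$ is the given matrix times a block-diagonal matrix, so its norm is at most $\kappa_0\alpha$. Applied to a vector $g$, the remainder has $r$-th entry at most $\kappa_1\sum_j\|\delta_j^r\|^2\|g_j\|$ in absolute value. The nonnegative matrix $(\|\delta_j^r\|^2)_{r,j}$ has row sums at most $\alpha^2$ and column sums at most $n\alpha^2$. By Schur's test its norm is at most $\sqrt n\,\alpha^2$. ∎

For $p\ge2$ and a random matrix $J$, write $[J]_p=(E\operatorname{tr}(J^\top J)^{p/2})^{1/p}$. This norm dominates $(E\|J\|^p)^{1/p}$. If $\|B\|\le\kappa$ on every sample, then $[JB]_p\le\kappa[J]_p$.

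We use two published inequalities.

**Uniform Smoothness** (Ricard and Xu, 2016; Huang et al., 2022). If $E[\Xi\mid J]=0$, then

$$[J+\Xi]_p^2\le[J]_p^2+(p-1)[\Xi]_p^2.\tag{8}$$

Its use for products of random matrices follows Huang et al.

**Araki–Lieb–Thirring** (Araki, 1990). For positive semidefinite $A,B$ and $k\ge1$, we have $\operatorname{tr}(BAB)^k\le\operatorname{tr}(B^kA^kB^k)$.

Let $\Lambda$ be a random diagonal matrix, and take $A=J^\top J$, $B=|\Lambda|$ and $k=p/2$. Conditioning on $J$ gives

$$\max_rE\big[|\Lambda_{rr}|^p\mid J\big]\le\kappa^p\quad\Longrightarrow\quad[J\Lambda]_p\le\kappa[J]_p.\tag{9}$$

## B Theorem 3.1

*Proof.* We first restate the calculation behind ReinMax. Let $\bar g$ be Heun-exact for $V$, and let $Y$ have independent units with logits $a$. Then

$$\partial_aE[V(Y)]=E[H(\pi,Y)\bar g(Y)].\tag{10}$$

To see this, fix all units except $j$. Write $V_k$ and $\bar g_k$ for the value and the $j$-th block of the field when $Y_j=I_k$. The derivative in $a_j$ is

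$$\tfrac12\sum_{k,l}\pi_{jk}\pi_{jl}(I_k-I_l)(V_k-V_l)=\tfrac14\sum_{k,l}\pi_{jk}\pi_{jl}(I_k-I_l)(I_k-I_l)^\top(\bar g_k+\bar g_l).$$

By symmetry in $k$ and $l$, this equals $\sum_l\pi_{jl}H(\pi_j,I_l)\bar g_l$, which proves Equation 10.

Let $\bar g^t(x)=E[g^t\mid X_t=x]$. Given $X_{t+1}$, the signal $g^{t+1}$ is independent of the earlier states and of $U_t$. We may therefore replace it by $\bar g^{t+1}(X_{t+1})$ when taking expectations at step $t$. The same observation applies in Appendices D and F.

We argue by backward induction. The field $g^T$ is Heun-exact for $f$ by substitution. Suppose the claim holds at $t+1$. Let $x_i=I_l$ and $x'=x^{ik}$, and define

$$\phi(y)=\int_0^1P_u(y)\big\langle\delta^{ik},H(\pi^u,y)\bar g^{t+1}(y)\big\rangle\,du.$$

By Equation 10,

$$\sum_y\phi(y)=\int_0^1\frac d{du}E_{P_u}[V_{t+1}]\,du=V_t(x')-V_t(x).$$

Exchanging $x$ and $x'$ negates $\delta^{ik}$ and replaces $u$ by $1-u$. Equation 4 thus gives

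$$\bar g^t_{ik}(x)=2\sum_y\frac{P_0(y)\phi(y)}{P_0(y)+P_1(y)},\qquad\bar g^t_{il}(x')=-2\sum_y\frac{P_1(y)\phi(y)}{P_0(y)+P_1(y)}.$$

Also $\bar g^t_{il}(x)=\bar g^t_{ik}(x')=0$, because the corresponding $\delta$ is zero. Hence

$$\tfrac12\langle\bar g^t(x)+\bar g^t(x'),x'-x\rangle=\sum_y\phi(y),$$

which completes the induction. Equations 1 and 10 now give $E[\widehat\nabla]=\nabla$. ∎

## C Theorem 3.2

*Proof.* Fix $r$, write $\delta=\delta^r$, and let $\psi(u)=\sum_j\log\sum_ke^{a_{jk}+u\delta_{jk}}$. The range of the entries of $\delta_j$ is at most $\sqrt2\|\delta_j\|$, so

$$\psi''(u)=\sum_j\operatorname{Var}_{\pi^u_j}(\delta_j)\le\tfrac12\|\delta\|^2\le\tfrac12\alpha_t^2.$$

Consequently,

$$P_u=P_0^{1-u}P_1^u\,e^{(1-u)\psi(0)+u\psi(1)-\psi(u)}\le e^{\alpha_t^2/16}\big((1-u)P_0+uP_1\big).$$

The two weights in Equation 4 therefore sum to at most $e^{\alpha_t^2/16}$.

The matrix $H(\pi_j,y_j)$ is positive semidefinite with trace at most one, and it is linear in $\pi_j$. Splitting $\pi_j^u-\pi_j$ into its positive and negative parts gives

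$$\|H(\pi_j^u,y_j)-H(\pi_j,y_j)\|\le\tfrac12\|\pi_j^u-\pi_j\|_1\le\tfrac12\|\delta_j\|.$$

The last step uses $\|\partial_u\pi_j^u\|_1\le\operatorname{Var}_{\pi_j^u}(\delta_j)^{1/2}\le\|\delta_j\|$.

Thus the map $g^{t+1}\mapsto g^t$ is a diagonal matrix of norm at most $e^{\alpha_t^2/16}$ times a matrix satisfying Lemma A.1 with $\kappa_0=1$ and $\kappa_1=1/2$. This proves the first bound. The second follows from $\|g^T\|\le G$ and $\|H\|\le1$. ∎

## D Remark 4.1 and Theorem 4.1

*Proof of Remark 4.1.* The steps are integer vectors, so the real linear relations among them have a basis with integer coefficients. Write each basis relation as an equality between two sums of steps. Let $k\ge1$ bound the lengths of these sums, and let $\mathcal V$ consist of all sums of at most $k$ steps.

Suppose $\Gamma q=0$. Then $q_0=0$, and induction gives $q_{z_1+\dots+z_l}=q_{z_1}+\dots+q_{z_l}$ for $l\le k$. Hence $q|_Z$ respects every linear relation among the steps and extends to a linear function. That function agrees with $q$ on $\mathcal V$. Conversely, every linear function lies in $\ker\Gamma$. The three examples follow by inspection. ∎

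*Proof of Theorem 4.1.* The claim holds at $T$. Assume it at $t+1$, and write $q_r(y)=V_{t+1}(y^r)-V_{t+1}(y)$.

Fix the steps of all units except $j$. Let $\varphi(w)$ be the value of $V_{t+1}(x+D)$ with $D_j$ replaced by $w\in\mathbb Z^d$. Then $q_{jv}(x+D)=\varphi(D_j+v)-\varphi(D_j)$.

Averaging $(\Gamma_jq_j)_{v,z}$ over $D_j$ gives

$$(\varphi(v+z)-\varphi(0))-(\varphi(z)-\varphi(0))-(\varphi(z+v)-\varphi(z))=0.$$

So the damping term has mean zero.

Next, let $\dot\pi_j$ be the derivative of any family of positive laws for $D_j$. Its entries sum to zero, so

$$\sum_z\dot\pi_{jz}\varphi(z)=\sum_z\dot\pi_{jz}(\varphi(z)-\varphi(0))=E_{D_j}\Big[\frac{\mathbf 1[D_j=0]}{\pi_{j0}}\sum_z\dot\pi_{jz}\,q_{jz}(x+D)\Big].\tag{11}$$

Finally, with $P_u$ defined by the neighbor $x^{iv}$,

$$V_t(x^{iv})-V_t(x)=E_{P_1}[q_{iv}(x+D)]+\int_0^1\frac d{du}E_{P_u}[V_{t+1}(x+D)]\,du.$$

Apply Equation 11 to each unit inside the integral, and change measure to $P_0$. The result is the mean of the first two terms of Equation 5. This completes the induction.

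Applying Equation 11 with $\dot\pi=\partial_\theta\pi$ in Equation 1 shows that Equation 6 is unbiased. ∎

## E Theorem 4.2

*Proof.* Constants may change from line to line and depend only on $Z,\mathcal V,\varepsilon$.

Write Equations 5 and 6 as $g^t=M_tg^{t+1}$ and $\widehat\nabla=\sum_tS_tg^{t+1}$. For the analysis, define

$$J_0=0,\qquad J_{t+1}=J_tM_t+S_t.$$

Then $\widehat\nabla=J_Tg^T$, so $(E\|\widehat\nabla\|^p)^{1/p}\le G[J_T]_p$. The matrix $J_t$ is determined before $(D_t,U_t)$ is drawn. We omit $t$ when discussing one step, and a bar denotes expectation given this past.

**Step 1: the pieces of one step.** We have

$$M=R_1+R_UB-\gamma K.$$

Here $R_u$ is diagonal with entries $P_u(D)/P_0(D)$, and $K$ is block diagonal with blocks $K_j$. Row $r$ of $B$ has blocks

$$B^r_j=\frac{\mathbf 1[D_j=0]}{\pi^U_{j0}}\big(\operatorname{diag}\pi_j^U-\pi_j^U(\pi_j^U)^\top\big)\delta^r_j,$$

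padded with zeros on $\mathcal V\setminus Z$.

By Hölder's inequality, $\pi^u_{jz}\ge(\pi^0_{jz})^{1-u}(\pi^1_{jz})^u\ge\varepsilon$. The matrix multiplying $\delta_j^r$ is therefore bounded, and it differs from its value at $U=0$ by at most $C\|\delta_j^r\|$. Lemma A.1 and $\alpha\le1$ give $\|B\|\le C\alpha$. Directly from the definitions, $\|K\|\le C$ and $\|S\|\le Cs$.

Let $\Pi$ be block diagonal with blocks $\Gamma^+\Gamma$. It projects orthogonally onto the complement of the linear functions in each block. We have $K=\Pi K$ and $\bar K=\Pi$, and therefore

$$\bar M=I-\gamma\Pi+F,\qquad F_{r,jz}=\int_0^1\partial_u\pi^u_{jz}\,du=\pi_{jz}(x^r)-\pi_{jz}(x).$$

Lemma A.1 also gives $\|F\|\le C\alpha$.

A vector in the range of $I-\Pi$ has the form $q_{jv}=\langle\lambda_j,v\rangle$ with $\|\lambda\|\le C\|q\|$. For such a vector,

$$(Fq)_r=\langle b(x^r)-b(x),\lambda\rangle,\qquad\bar Sq=(\partial_\theta b)^\top\lambda.$$

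Hence

$$\|F(I-\Pi)\|\le C\beta,\qquad\|\bar S(I-\Pi)\|\le C\mu.\tag{12}$$

**Step 2: the likelihood ratios.** Given the past and $u$, the $r$-th entry of $R_u$ is a product of independent mean-one variables $\xi_j$. They satisfy $|\xi_j-1|\le c_j:=C\|\delta^r_j\|$. Let $Y_k=\prod_{j\le k}\xi_j$. The scalar case of Equation 8 gives

$$[Y_k]_p^2\le(1+pc_k^2)[Y_{k-1}]_p^2,\qquad[Y_k-1]_p^2\le[Y_{k-1}-1]_p^2+pc_k^2[Y_{k-1}]_p^2.$$

By induction,

$$[Y_L-1]_p^2\le\prod_j(1+pc_j^2)-1\le\eta^2:=e^{C_0p\alpha^2}-1,$$

where we take $C_0\ge1$. In particular, $\alpha\le\eta$. Equation 9 now yields

$$[J(R_1-I)]_p\le\eta[J]_p,\qquad[JR_UB]_p\le C\alpha(1+\eta)[J]_p\le C\eta[J]_p.$$

**Step 3: two coupled recursions.** Let $N=|\mathcal V|L$ be the number of columns of $J$. Define

$$y=N^{-1/p}[J(I-\Pi)]_p,\qquad w=N^{-1/p}[J\Pi]_p,\qquad\nu=(y^2+w^2)^{1/2}.$$

Thus $N^{-1/p}[J]_p\le2\nu$. The centered part of the update is

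$$\Xi=J(R_1-I)+J(R_UB-F)-\gamma J\Pi(K-\Pi)+(S-\bar S).$$

A matrix with $N$ columns has Schatten $p$-norm at most $N^{1/p}$ times its operator norm. Steps 1 and 2 therefore give

$$N^{-1/p}[\Xi]_p\le C(\eta\nu+\gamma w+s).$$

Apply Equation 8 separately to the two components of the update, using Equation 12 for the first. With primes denoting the next time,

$$y'^2\le(y+C\beta\nu+C\mu)^2+C_1p(\eta^2\nu^2+\gamma^2w^2+s^2),$$

$$w'^2\le((1-\gamma)w+C\alpha\nu+Cs)^2+C_1p(\eta^2\nu^2+\gamma^2w^2+s^2).$$

The constants are uniform over $0<\gamma\le1$. By convexity, the first term in the second line is at most

$$(1-\gamma)w^2+C(\alpha^2\nu^2+s^2)/\gamma.$$

Choose $\gamma=c/p$ with $c=\min\{1,1/(2C_1)\}$. The loss $\gamma w^2$ then absorbs both terms $C_1p\gamma^2w^2$. Adding the two inequalities gives

$$\begin{aligned}\nu'^2&\le((1+C\beta)\nu+C\mu)^2+Cp(\eta^2\nu^2+s^2)\\&\le(1+C\beta)^2(1+Cp\eta^2)\big((\nu+C\mu)^2+Cps^2\big).\end{aligned}$$

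**Step 4: iteration.** Bernoulli's inequality gives $1+Cp\eta^2\le e^{C'p^2\alpha^2}$. Therefore

$$\nu_{t+1}\le e^{C(\beta_t+p^2\alpha_t^2)}\big((\nu_t+C\mu_t)^2+Cps_t^2\big)^{1/2}.$$

Start from $\nu_0=0$ and use the triangle inequality $\sqrt{(h+k)^2+l^2}\le h+\sqrt{k^2+l^2}$ at each step. We obtain

$$\nu_T\le C\Big(\sum_t\mu_t+\Big(p\sum_ts_t^2\Big)^{1/2}\Big)e^{C\sum_t(\beta_t+p^2\alpha_t^2)}.$$

Since $[J_T]_p\le2N^{1/p}\nu_T$, the theorem follows. ∎

## F Theorem 5.1

*Proof.* **Unbiasedness.** Assume inductively that the conditional mean of $g^{t+1}$ is $q_{jl}(y)=V_{t+1}(y^{jl})-V_{t+1}(y)$. The entries of $\Delta_j$ sum to zero, so

$$\langle\Delta_j,q_j(y)\rangle=\sum_l\Delta_{jl}V_{t+1}(y^{jl}),$$

and this quantity does not depend on $y_j$.

Move from the transition law at $x$ to that at $x^{ik}$ in two stages.

1. Interpolate the laws of all units $j\ne i$ linearly. The mean of $V_{t+1}$ changes by $\int_0^1\sum_{j\ne i}E[R(u)\xi_j(u)^{-1}\langle\Delta_j,q_j\rangle]\,du$.
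2. Replace the law of unit $i$. The mean changes by a further $E[R(1)\langle\Delta_i,q_i\rangle]$.

Both changes of measure are valid because the rates of units $j\ne i$ vanish together. The two changes add up to the mean of $g^t_{ik}$, which completes the induction. The same identity with $\partial_\theta\pi_j$ in place of $\Delta_j$, together with Equation 1, proves unbiasedness.

**Moments.** Constants now depend on $A$ and $n$. Write the recursion as $M=R_1F+R_UB$, where $R_u$ is diagonal with entries $R(u)$, and $F$ is block diagonal with $(F_ig)_k=\langle\Delta_i,g\rangle$.

The signal $g_i^{t+1}$ always vanishes at the current class $y_i$, so we may set that column of $F_i$ to zero. Since $\Delta_i=I_k-x_i+O(1/T)$, we then have $\|F_i\|\le c_i$, where

$$c_i=1+C/T\quad\text{if }y_i=x_i,\qquad c_i=C\quad\text{otherwise}.$$

The second case has probability at most $A/T$. Thus $E[c_i^p]\le e^{C^p/T}$, conditionally on the past.

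For $j\ne i$, abbreviate $\ell_j=\ell_j^{ik}$. We have

$$\Delta_j=\frac1T\sum_l\lambda_{jl}(e^{\ell_{jl}}-1)(I_l-x_j).$$

The staying probabilities are at least $1/2$. It follows that $1/C\le\xi_j(u)\le C$. Moreover, $|\xi_j(u)-1|$ is at most $C\|\ell_j\|$ if unit $j$ jumps, and at most $C\|\ell_j\|/T$ if it stays. These estimates have two consequences.

First,

$$T\Delta_j/\xi_j(u)=\sum_l\lambda_{jl}\ell_{jl}(I_l-x_j)+O(\|\ell_j\|^2).$$

Lemma A.1 therefore gives $\|B\|\le C/T$.

Second, $E[\xi_j]=1$ and $E[(\xi_j-1)^2]\le C\|\ell_j\|^2/T$. Taylor's theorem gives $E[\xi_j^p]\le1+C^p\|\ell_j\|^2/T$. By independence and $\sum_j\|\ell_j\|^2\le A^2$, we get $E[R(u)^p]\le e^{C^p/T}$.

In row $(i,k)$, the ratio $R(1)$ does not involve unit $i$, so it is conditionally independent of $c_i$. Write $R_1F$ as the diagonal matrix with entries $R(1)c_i$ times a contraction. Define $J_t$ as in Appendix E, now with $S_t=(\partial_\theta\pi_t)^\top$, whose norm is at most $Cs/T$. Equation 9 gives

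$$[J_{t+1}]_p\le e^{C^p/T}[J_t]_p+C(nL)^{1/p}s/T.$$

Iterating $T$ times and enlarging $C$ proves the moment bound. For the last statement, choose $p$ of order $\log\log L$ with $C^p\le\sqrt{\log L}$. ∎

## G Proposition 6.1

*Proof.* **(a)** Each coordinate of $\nabla$ equals $\tfrac14L^{-1/2}(\sigma(4)-\sigma(-4))$. Both ST and ReinMax are exact for the linear loss in the last layer. Given either value of $x_j$, they therefore pass back a signal of mean $8\sigma'(4)L^{-1/2}$. This gives $\kappa=8\sigma'(4)/\tanh2<0.15$.

The score vector has squared norm $L/4$, and $\operatorname{Var}f=1/4$. This gives the bound for REINFORCE. The quantities in Equation 2 are bounded independently of $L$, so Theorem 3.2 applies.

**(b)** Put $h=T^{-1/2}$. A step is nonzero with probability $m$, where $m=2/3$ and $dm/d\theta_j=2/9$ at $\theta=0$. We have

$$E\cos(hX_{T,j})=(1-m(1-\cos h))^T.$$

The derivative of this expression in $\theta_j$ tends to $-e^{-1/3}/9$, which gives the limit of $\|\nabla\|$. The mean step is zero for every $\theta$, so ST returns zero.

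Let $N_j$ count the nonzero steps of walk $j$. The score for $\theta_j$ is $N_j-2T/3$, with variance $2T/9$. Given all these counts, the walks are independent, and

$$\operatorname{Var}(\cos(hX_{T,i})\mid N_i)=\tfrac12\big(1+\cos^{N_i}(2h)\big)-\cos^{2N_i}h=\tfrac12(1-e^{-N_i/T})^2+o(1),$$

uniformly over $0\le N_i\le T$. For large $T$, this is at least a positive constant $c$ whenever $N_i\ge T/2$. The second moment of REINFORCE is therefore at least

$$\frac cL\sum_{i,j}E\big[\mathbf 1[N_i\ge T/2]\,(N_j-2T/3)^2\big]=\Omega(LT),$$

because $P(N_i<T/2)$ is exponentially small in $T$.

Finally, $\alpha_t=\beta_t=\mu_t=0$, $s_t=\sqrt2$ and $G\le\sqrt{2/T}$, so Corollary 4.3 applies. ∎
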